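# Stabilization of uncertain systems over Gaussian channels with feedback: The exact capacity limit under gain-bounded uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much channel capacity is needed to stabilize an uncertain linear plant of arbitrary order. The plant contains any number of uncertain blocks, which may be nonlinear, dynamic and time varying and are restricted only by bounds on their energy gains. The state is measured and sent over a Gaussian channel with feedback, used at least once per control input in each sampling period. Stability means bounded average second moments. We show that the infimal capacity over all causal encoders and controllers is the value of a finite-dimensional determinant minimization, and that linear time-invariant schemes work at every larger capacity. The lower bound holds for every channel. For a stabilizable single-input plant with unstable pole product $M>1$, whose only uncertainty is a relative error of gain $\delta<1/M$ in the control input, the limit is $\log_2\{(M-\delta)/(1-\delta M)\}$ bits per sample.

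## 1. Introduction

This paper asks how much communication is needed to stabilize a linear plant whose model is inexact. When the model is exact, the answer is the logarithm of the product of the unstable poles. This holds for digital channels [1, 2] and for Gaussian channels [3], where nonlinear strategies bring no improvement [4]. Known plants driven by Gaussian noise are also well understood: the directed information needed for a given quadratic cost is the value of a semidefinite program [5].

Less is known for uncertain plants. Sufficient data rates are given in [6] for norm bounded uncertainty and in [7] for scalar plants. The extra signal-to-noise ratio spent on robustness is computed in [8] within linear time-invariant designs. The limits imposed by an uncertain actuator are studied in [9] for scalar plants, without a constraint on the observations. The recent work [10] bounds the data rate for $H_\infty$ control when only the initial state is uncertain, and its converse concerns scalar plants.

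Our starting point is the work of Okano and Ishii [11], which extends [12]. They consider autoregressive plants whose state and input coefficients vary within intervals. For first-order plants and a structured class of encoders, they find a tight data rate limitation, which shows that an uncertain control input consumes communication. For higher orders they give a sufficient test and leave necessity aside. This raises the question of what the limitation is when neither the order of the plant nor the form of the encoder is restricted.

We answer this question in a setting that differs from [11] in two respects. The intervals are replaced by the gain bounds of robust control, which allow more perturbations, and the lossy digital channel is replaced by a Gaussian channel with feedback. The results are as follows.

- For every plant with measured state and any number of inputs and uncertain blocks, we give a number $C^*$ defined by two matrix inequalities. No scheme over any channel stabilizes the plant with a worst-case information rate below $C^*$. Over the Gaussian channel, with at least one use per control input and sample, any capacity above $C^*$ suffices (Theorem 4).
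- For single-input plants of any order in which only the control input is uncertain, we compute $C^*$ in closed form. It depends on the plant only through the product of its unstable poles (Theorem 10).

As a by-product, $C^*$ determines the average bit rate up to $\log(C^*+1)+5$ bits when variable-length codes and common randomness are allowed (Corollary 9).

The difficulty lies in necessity. A stable time-invariant error at the actuator creates no unstable poles, so applying the classical bound to each such plant reveals no cost at all. The worst perturbation instead imitates an *unstable* linear system, which respects the gain bound only along trajectories that return to rest. We find this system by duality. We then turn it into a perturbation that respects the bound of every block at every time, whatever the encoder and controller do. For linear time-invariant loops without a channel, the exactness of scaled small-gain conditions is due to [13, 14]. Those results do not apply here, since our loop may be nonlinear and time varying.

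Section 2 describes the networked system. Section 3 states and proves the general limitation, and Section 4 evaluates it for uncertain control inputs. Section 5 concludes, and one lemma is proved in the Appendix.

*Notations:* We write $\log$ for $\log_2$, $|x|$ for the Euclidean norm, and $|x|_X^2:=x^TXx$. Mutual information is denoted by $\mathsf I(\cdot\,;\cdot)$. For a square matrix $A$ with eigenvalues $\lambda_i$, let $h(A):=\sum_i\log\max\{1,|\lambda_i|\}$.

## 2. Problem setup

The plant has state $x_k\in\mathbb R^n$ and control input $u_k\in\mathbb R^m$:

$$
x_{k+1}=Ax_k+Bu_k+\sum_{i=0}^pG_iw_k^i,\qquad z_k^i=F_ix_k+D_iu_k. \tag{1}
$$

The initial state has a finite second moment. The vector $w^i_k$ is the output of the $i$th uncertain block and satisfies

$$
\sum_{k<T}|w_k^i|^2\le\sum_{k<T}|z_k^i|^2+\beta T\qquad\text{for all }T\ge1,\ i=0,\dots,p, \tag{2}
$$

where $\beta>0$ is fixed. Block $0$ is an external disturbance of bounded power, that is, $G_0=I$, $F_0=0$ and $D_0=0$. We write $w=(w^0,\dots,w^p)$ and $G=[G_0\ \cdots\ G_p]$.

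Let $\mathcal H_k$ denote all random variables generated before the transmission at time $k$, including $x_k$. At time $k$, the encoder transmits first. It may be randomized and may use all of $\mathcal H_k$. The controller receives $r_k$ and chooses $u_k$ as a function of $r^k:=(r_0,\dots,r_k)$. Any fresh random numbers that it uses are counted as part of $r_k$. An encoder together with a controller is called a *scheme*.

Finally, $w_k$ is produced by a *perturbation*. This is a possibly randomized rule that may use everything up to and including $u_k$. It is *admissible* if (2) holds on every sample path. All rules are assumed measurable.

For any channel, the information rate of the loop is

$$
\mathcal I:=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathsf I(\mathcal H_k;r_k\mid r^{k-1}).
$$

The *Gaussian channel* is used $\ell$ times per sampling period. Its outputs are $r_{k,j}=s_{k,j}+\omega_{k,j}$ for $j=1,\dots,\ell$, where each $\omega_{k,j}$ is standard normal and independent of all that precedes it. The encoder learns each output before the next use, and must satisfy

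$$
\limsup_{T\to\infty}\frac1{\ell T}\sum_{k<T}\sum_{j=1}^\ell \mathbb E\,s_{k,j}^2\le P. \tag{3}
$$

The capacity per sampling period is $C:=\frac\ell2\log(1+P)$.

**Definition 1.** A scheme is *stabilizing* if there is a constant $c$ such that

$$
\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\left(|x_k|^2+|u_k|^2\right)\le c \tag{4}
$$

for all admissible perturbations. The plant is *stabilizable over the Gaussian channel* if some stabilizing scheme also satisfies (3) for all admissible perturbations.

**Remark 2.** The plant in [11] is $y_{k+1}=\sum_{i=1}^n a_{i,k}y_{k-i+1}+b_ku_k$ with $|a_{i,k}-a_i^*|\le\epsilon_i$ and $|b_k-b^*|\le\delta$. In companion form it satisfies (1) and (2) with $z^i_k=\epsilon_iy_{k-i+1}$ and $z_k^{n+1}=\delta u_k$, and its state consists of measured outputs. Our sufficient condition therefore applies to it. Our necessary condition uses the whole class (2), in which a block can store energy and can react to both $x_k$ and $u_k$.

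## 3. General order plants case

For a vector $\tau=(\tau_0,\dots,\tau_p)$ of positive weights, let

$$
f(x,u,w):=Ax+Bu+Gw,\qquad
\sigma_\tau(x,u,w):=\sum_{i=0}^p\tau_i\left(|F_ix+D_iu|^2-|w^i|^2\right).
$$

**Definition 3.** A *certificate* consists of positive weights $\tau$, a gain $K\in\mathbb R^{m\times n}$, and symmetric matrices $X\succ0$ and $Y\succeq Q\succ0$ such that, for all $(x,w)\ne0$,

$$
|f(x,Kx,w)|_X^2+\sigma_\tau(x,Kx,w)<|x|_X^2, \tag{5}
$$

$$
|f(x,0,w)|_{X+Q}^2+\sigma_\tau(x,0,w)<|x|_{X+Y}^2. \tag{6}
$$

Its *rate* is

$$
\rho(Q,Y):=\frac12\log\frac{\det Y}{\det Q}.
$$

Let $C^*$ be the infimum of the rates of all certificates, with $C^*=\infty$ if there are none.

**Theorem 4.** *Consider the plant (1) with the uncertainty (2).*

*(i) For any channel and any stabilizing scheme, the supremum of $\mathcal I$ over admissible perturbations is at least $C^*$. In particular, stabilizability over the Gaussian channel implies $C\ge C^*$.*

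*(ii) If $\ell\ge m$ and $C>C^*$, then the plant is stabilizable over the Gaussian channel. The scheme can be taken linear, time invariant and of order $n$, with an encoder that uses only the state and the channel outputs.*

Inequality (5) is the usual scaled bounded real inequality for state feedback; see, e.g., [15]. If it is solvable, then (6) holds for small $Q$ and large $Y$, so that $C^*<\infty$. Inequality (6) is the same test for the open loop, except that it has different storage matrices on its two sides. The channel must make up the difference between them, and the cost of doing so is $\rho(Q,Y)$.

The limit does not depend on $\beta$. Since (5) and (6) are strict, it is enough to check them with $w^0=0$ and then take $\tau_0$ large.

**Remark 5.** Consider $x_{k+1}=ax_k+u_k+w^1_k+w^0_k$ with $z^1_k=\epsilon x_k$, $|a|>1$ and $0<\epsilon<1$. Normalize $\tau_1=1$. Then (5) is solvable exactly when $\epsilon^2<X<1$. With $S=X+Q$, (6) says that $S<1$ and $Y>a^2S/(1-S)+\epsilon^2-X$. The resulting bound on $Y/Q$ increases with $X$. As $X\downarrow\epsilon^2$ it tends to $a^2S/\{(1-S)(S-\epsilon^2)\}$, which is smallest at $S=\epsilon$. Hence

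$$
C^*=\log\frac{|a|}{1-\epsilon}.
$$

This is the expression for the sufficient rate of [7]. It is shown in [11] to be conservative for interval coefficients, but it is the exact capacity limit for the class (2).

The proof of Theorem 4 has three parts. Section 3.1 identifies the worst linear dynamics, Section 3.2 proves (i), and Section 3.3 proves (ii).

### 3.1 The perturbation maximizing the expansion rate

Let $\tilde A\in\mathbb R^{n\times n}$, let $\tilde G$ have full row rank, and let $H$ have full column rank. Denote by $\rho^*$ the infimum of $\rho(Q,Y)$ over $Y\succeq Q\succ0$ subject to

$$
|\tilde Ae+\tilde Gv|_Q^2+|He|^2\le|e|_Y^2+|v|^2\qquad\text{for all }e,v. \tag{7}
$$

For a matrix $U$ of suitable size, define a linear map $\mathcal A_U$ on $\mathbb R^n\times\mathbb R^n$ by

$$
\mathcal A_U(e,\zeta):=(\tilde Ae+\tilde Gv,\ \zeta^+),\qquad\text{where }(\zeta^+,v):=U(\zeta,He).
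$$

If $\|U\|\le1$, this describes a loop closed from $He$ to $v$ through a linear system of gain at most one.

**Lemma 6.** *It holds that $\rho^*=\max_{\|U\|\le1}h(\mathcal A_U)$.*

**Proof.** If (7) holds and $\|U\|\le1$, then

$$
\mathcal A_U^T\operatorname{diag}(Q,I)\,\mathcal A_U\preceq\operatorname{diag}(Y,I).
$$

Restrict this to the unstable subspace of $\mathcal A_U$ and take determinants. By eigenvalue interlacing and $Y\succeq Q$, the ratio of the determinants of the restricted forms is at most $\det Y/\det Q$. Hence $h(\mathcal A_U)\le\rho^*$. It remains to find $U$ with $h(\mathcal A_U)\ge\rho^*$.

A feasible pair with rate at most $\rho$ satisfies $H^TH\preceq Y\preceq2^{2\rho}Q$ and $\tilde G^TQ\tilde G\preceq I$. Such pairs lie in a compact set of positive definite pairs that does not depend on $\tilde A$. Thus the infimum is attained, and $\rho^*$ is lower semicontinuous in $\tilde A$. Since $h$ is continuous and the set $\{\|U\|\le1\}$ is compact, it suffices to treat invertible $\tilde A$.

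Let $(Q,Y)$ be a minimizer. If $(I-\tilde G^TQ\tilde G)v=0$, then (7) forces $\tilde A^TQ\tilde Gv=0$, so $\tilde Gv=0$ and $v=0$. Therefore $I-\tilde G^TQ\tilde G\succ0$. Put

$$
\Theta:=(I-\tilde G^TQ\tilde G)^{-1}\tilde G^TQ\tilde A,\qquad A_\Theta:=\tilde A+\tilde G\Theta.
$$

The worst $v$ in (7) is $\Theta e$. Near the minimizer, (7) is thus equivalent to

$$
Y\succeq\mathcal F(Q):=H^TH+A_\Theta^TQA_\Theta-\Theta^T\Theta,
$$

and the derivative of $\mathcal F$ is $dQ\mapsto A_\Theta^T\,dQ\,A_\Theta$. Increasing $Y$ in the direction $I$ strictly improves both constraints $Y\succeq Q$ and $Y\succeq\mathcal F(Q)$. Hence there are Lagrange multipliers $Z,\Sigma\succeq0$. With $W:=Y-Q$ and $\Pi:=A_\Theta\Sigma A_\Theta^T$, they satisfy

$$
Y^{-1}=Z+\Sigma,\quad Q^{-1}=Z+\Pi,\quad ZW=0,\quad (Y-\mathcal F(Q))\Sigma=0. \tag{8}
$$

It follows that $\Sigma W=Y^{-1}W$ and $W\Pi=WQ^{-1}$, and so

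$$
\Pi-\Sigma=Q^{-1}-Y^{-1}=Y^{-1}WQ^{-1}=\Sigma W\Pi. \tag{9}
$$

If $\Sigma=0$, then $W=0$ and $\rho^*=0$, and any $U$ will do. Otherwise write $\Sigma=VV^T$, with $V$ of full column rank. Since $\Pi\succeq\Sigma$ and $\operatorname{rank}\Pi\le\operatorname{rank}\Sigma$, the two matrices have the same range. Thus $A_\Theta V=V\hat A$ for an invertible $\hat A$, and (9) becomes

$$
\hat A^T(I-V^TWV)\hat A=I. \tag{10}
$$

Now $\det(I-V^TWV)=\det(I-\Sigma W)=\det(I-Y^{-1}W)=\det Q/\det Y$. Therefore $\log|\det\hat A|=\rho^*$.

Let $S:=I-V^TYV$, which is positive semidefinite because $\Sigma\preceq Y^{-1}$. By (10) and the last equation in (8),

$$
\hat A^TS\hat A=I-V^TA_\Theta^TQA_\Theta V=S+V^TH^THV-V^T\Theta^T\Theta V.
$$

Consequently, the assignment

$$
(S^{1/2}\alpha,\ HV\alpha)\longmapsto(S^{1/2}\hat A\alpha,\ \Theta V\alpha)
$$

is a well-defined isometry on a subspace, where the first components are padded with zeros to lie in $\mathbb R^n$. Let $U$ extend it by zero on the orthogonal complement. Then $\|U\|\le1$ and

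$$
\mathcal A_U(V\alpha,S^{1/2}\alpha)=(V\hat A\alpha,S^{1/2}\hat A\alpha).
$$

Thus $\mathcal A_U$ acts as $\hat A$ on an invariant subspace, and $h(\mathcal A_U)\ge\log|\det\hat A|=\rho^*$. $\square$

The last step is the lurking isometry argument of interpolation theory [16].

### 3.2 Derivation of the lower bound in Theorem 4

The perturbation will act in rounds of $J$ steps. We first construct one round, numbering its steps $j=0,\dots,J-1$. Let

$$
\mathcal E_j:=|x_j|^2+|u_j|^2+|w_j|^2,\qquad \mathcal E:=\sum_{j<J}\mathcal E_j.
$$

A *seed* is a random vector $\vartheta$ uniformly distributed on the unit ball of $\mathbb R^{2n}$.

**Lemma 7.** *Let $0<R<C^*$ and $0<\eta<1$, and let the positive weights $\tau$ sum to one. For every sufficiently large $J$, there are a constant $\Lambda>0$ and a rule producing $w_j$ from $(x_0,u_0,\dots,u_j,\vartheta)$ with the following properties.*

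*(a) For every initial state, input sequence and seed, there is $J'\le J$ such that $w_j=0$ for $j\ge J'$, and*

$$
\sum_{j<J'}\mathcal E_j\le\Lambda,\qquad \sum_{j<J'}\sigma_\tau(x_j,u_j,w_j)\ge-1-2\eta\mathcal E. \tag{11}
$$

*(b) For every fixed initial state and input sequence, the probability that $\mathcal E<J^2$ is at most $2^{-RJ}$.*

**Proof.** We first construct a rule satisfying (b) and the second inequality in (11) with $J'=J$. Afterwards we add a stopping mechanism.

Let $\sigma^\eta:=\sigma_\tau+\eta(|x|^2+|u|^2)$. Consider the value iteration of the associated linear quadratic game [17]:

$$
X_0=0,\qquad |x|^2_{X_{i+1}}=\min_u\max_w\left\{\sigma^\eta(x,u,w)+|f(x,u,w)|^2_{X_i}\right\}.
$$

We continue it as long as $\Psi_i:=\operatorname{diag}(\tau_0I,\dots,\tau_pI)-G^TX_iG\succeq\eta I$. The matrices $X_i$ are nondecreasing, and $X_i\succeq\eta I$ for $i\ge1$.

If $X_N$ is defined, a *closing play of length $N$* applies the maximizing $w$ for $X_{N-1},\dots,X_0$ in turn. Started at a state $x$, it guarantees $\sum\sigma^\eta\ge|x|^2_{X_N}$ over its $N$ steps, whatever the inputs are. There are two cases.

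(i) *There is a first index $N$ with $\Psi_N\not\succeq\eta I$.* Take a unit vector $\bar w$ with $\bar w^T\Psi_N\bar w<\eta$. At step $0$ apply $w_0=\pm J\bar w$, with the sign chosen so that $(Ax_0+Bu_0)^TX_NGw_0\ge0$. Then

$$
\sigma^\eta(x_0,u_0,w_0)+|x_1|_{X_N}^2\ge-\eta|w_0|^2.
$$

Follow this with the closing play of length $N$, and then with $w=0$, for which $\sigma^\eta\ge0$. We obtain $\sum_{j<J}\sigma_\tau\ge-\eta\mathcal E$. Moreover, $\mathcal E\ge J^2$ always holds, which gives (b).

(ii) *$\Psi_i\succeq\eta I$ for all $i$.* Since $G_0=I$, we have $X_i\preceq\tau_0I$. Hence $X_i$ increases to a fixed point $X\succ0$ of the iteration. Completing squares gives

$$
\sigma^\eta+|f|_X^2-|x|_X^2=|u-Kx|_\Phi^2-|v|^2,\qquad v=\Psi^{1/2}(w-L_1x-L_2u), \tag{12}
$$

for some matrices $K,L_1,L_2$ and $\Phi,\Psi\succ0$. In these variables $f=\tilde Ax+\tilde Bu+\tilde Gv$, where $\tilde G=G\Psi^{-1/2}$ has full row rank. Define $H$ by $Hx:=(\Phi^{1/2}Kx,\ \eta^{1/2}x)$.

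We claim that $\rho^*\ge C^*$ for these data. Identity (12) implies (5). If $(Q,Y)$ satisfies (7), then (12) with $u=0$ gives

$$
|f|^2_{X+Q}+\sigma_\tau-|x|^2_{X+Y}\le-2\eta|x|^2.
$$

Replacing $Q$ by $(1-\nu)Q$, with $0<\nu<1$, makes the left-hand side negative whenever $x\ne0$ or $f\ne0$. If $x=0$ and $f=0$, it equals $-\sum_i\tau_i|w^i|^2$. So (6) holds after the replacement, and letting $\nu\downarrow0$ proves the claim. By Lemma 6, there is $U$ with $\|U\|\le1$ and $h(\mathcal A_U)>R$.

Fix $N\ge1$ with $X_N\succeq X-\eta I$, and split the seed as $\vartheta=(\vartheta',\vartheta'')\in\mathbb R^n\times\mathbb R^n$. The round has three phases.

1. At step $0$, set $w_0^0=\vartheta'$, set the other blocks to zero, and let $\zeta_1=\vartheta''$.
2. At steps $1\le j<J-N$, compute $(\zeta_{j+1},v_j)=U\big(\zeta_j,\ Hx_j-(\Phi^{1/2}u_j,0)\big)$ and obtain $w_j$ from $v_j$ by (12).
3. At the last $N$ steps, use the closing play.

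The first phase contributes at least $-|\vartheta'|^2$ to $\sum\sigma^\eta$. In the second phase, $\|U\|\le1$ gives

$$
\sum|v_j|^2\le|\vartheta''|^2+\sum\left(|u_j-Kx_j|_\Phi^2+\eta|x_j|^2\right).
$$

By (12), this phase contributes at least $-|\vartheta''|^2-\eta\sum|x_j|^2-|x_{J-N}|_X^2$. The third phase contributes at least $|x_{J-N}|_X^2-\eta|x_{J-N}|^2$. Adding the three bounds and returning from $\sigma^\eta$ to $\sigma_\tau$, we get $\sum_{j<J}\sigma_\tau\ge-1-2\eta\mathcal E$.

To prove (b), note that

$$
(x_{J-N},\zeta_{J-N})=\mathcal A_U^{\,J-N-1}\vartheta+(\text{a function of }x_0\text{ and the inputs}).
$$

If $\mathcal E<J^2$, this vector has norm at most $c_1J$. Here and below, $c_1$ and $c_2$ are independent of $J$, $x_0$ and the inputs. Apply the spectral projection onto the unstable subspace of $\mathcal A_U$. The projected seed must then lie in a set of volume at most $c_2J^{2n}2^{-h(\mathcal A_U)(J-N-1)}$ in that subspace. Its density is bounded and $h(\mathcal A_U)>R$, so (b) holds for large $J$.

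It remains to add the stopping mechanism. In both cases, bounds on $x_i$ and $u_i$ for $i\le j$ imply a bound on $w_j$. We can therefore define $\Lambda_0:=0$ and, recursively, finite constants $\Lambda_j$ such that

$$
|x_i|^2+|u_i|^2\le J^2+\Lambda_i/\eta\ \ \text{for all }i<j
\quad\Longrightarrow\quad\sum_{i<j}\mathcal E_i\le\Lambda_j.
$$

Let $J'$ be the first step $j$ with $|x_j|^2+|u_j|^2>J^2+\Lambda_j/\eta$, or $J'=J$ if there is none. Set $w_j=0$ from step $J'$ on, and let $\Lambda:=\max_{j\le J}\Lambda_j$.

If $J'=J$, the round is unchanged. If $J'<J$, then $\sum_{j<J'}\sigma_\tau\ge-\Lambda_{J'}\ge-\eta\mathcal E$, and also $\mathcal E>J^2$. Hence (a) and (b) hold. $\square$

Lemma 7 controls only one weighted sum of the constraints (2). To meet all of them, we choose the weights in each round according to the energy that each block has overspent. This is the idea of Blackwell's approachability [18], used here with an exponential potential.

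**Proof of Theorem 4 (i).** We may assume $C^*>0$. Fix a scheme satisfying (4) and a number $R$ with $0<R<C^*$. Take $\kappa\ge1$ such that $\sum_i|F_ix+D_iu|^2\le\kappa(|x|^2+|u|^2)$. By (2) and (4), for any admissible perturbation, the upper limit of the time average of $\mathbb E(|x_k|^2+|u_k|^2+|w_k|^2)$ is at most

$$
\bar c:=(1+\kappa)c+(p+1)\beta.
$$

Fix $\eta\in(0,1)$. Let $\mathcal T$ be a finite set of positive probability vectors that is $\eta$-dense in the simplex in the maximum norm. Take $J\ge2/\beta$ large enough that Lemma 7 applies to every $\tau\in\mathcal T$, and let $\Lambda$ be a common constant. Define

$$
\phi(d):=\lambda\ln\sum_{i=0}^pe^{d_i/\lambda},\qquad\lambda:=(\kappa\Lambda)^2.
$$

Then $\phi(d)\ge\max_id_i$, the gradient $\nabla\phi(d)$ is a probability vector, and

$$
\phi(d+g)\le\phi(d)+\nabla\phi(d)^Tg+1\qquad\text{if }\|g\|_\infty\le\kappa\Lambda. \tag{13}
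$$

The rest of the proof has three steps.

*Step 1: An admissible perturbation.* Round $b=0,1,\dots$ occupies the times $bJ\le k<(b+1)J$ and starts by drawing a fresh seed $\vartheta_b$. The perturbation keeps a vector $d^{(b)}\in\mathbb R^{p+1}$, with $d^{(0)}=0$, and a reserve

$$
\psi_b:=\beta Jb-\phi(d^{(b)}).
$$

If $\psi_b<\Lambda$, the round is *idle*: we set $w=0$ throughout, and $d^{(b+1)}=d^{(b)}$. Otherwise the round is *active*. We then choose $\tau\in\mathcal T$ within $\eta$ of $\nabla\phi(d^{(b)})$, apply the rule of Lemma 7, and set

$$
d^{(b+1)}=d^{(b)}+g,\qquad g_i:=\sum_{j<J'}\left(|w_j^i|^2-|z_j^i|^2\right).
$$

The overspent energy $\sum_k(|w^i_k|^2-|z_k^i|^2)$ does not increase at steps with $w=0$. Thus it is at most $d_i^{(b)}$ at the start of round $b$. During an active round it stays below or equal to $\phi(d^{(b)})+\Lambda\le\beta Jb$, and during an idle round it does not increase. Hence (2) holds at all times.

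*Step 2: Most rounds are active and have moderate energy.* Let $\mathcal E^{(b)}$ be the energy of round $b$. In an active round, $\|g\|_1\le\kappa\min\{\Lambda,\mathcal E^{(b)}\}$, and (11) gives $\tau^Tg\le1+2\eta\mathcal E^{(b)}$. By (13) and $\beta J\ge2$,

$$
\psi_{b+1}\ge\psi_b-(2+\kappa)\eta\,\mathcal E^{(b)}.
$$

The quantity $\min\{\psi_b,\Lambda+\beta J\}$ is bounded above. It rises by $\beta J$ in each idle round and falls by at most $(2+\kappa)\eta\mathcal E^{(b)}$ in each active round. So the expected fraction of idle rounds is asymptotically at most $(2+\kappa)\eta\bar c/\beta$. By Markov's inequality, the expected fraction of rounds with $\mathcal E^{(b)}\ge J^2$ is asymptotically at most $\bar c/J$.

Let $\pi_b$ be the probability that round $b$ is active and $\mathcal E^{(b)}<J^2$. We have shown that

$$
\liminf_{T\to\infty}\frac1T\sum_{b<T}\pi_b\ge1-\frac{(2+\kappa)\eta\bar c}{\beta}-\frac{\bar c}J. \tag{14}
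$$

*Step 3: Such rounds require information.* Let $\mathcal G_b$ be the history just before $\vartheta_b$ is drawn, and let $r^{(b)}$ be the channel outputs in round $b$. The pair $(\mathcal G_b,r^{(b)})$ determines whether the round is active, as well as its weights, initial state and inputs.

By Lemma 7 (b), the event defining $\pi_b$ has probability at most $2^{-RJ}$ under the product of the laws of $\vartheta_b$ and $(\mathcal G_b,r^{(b)})$. Data processing for relative entropy, applied to the indicator of this event, gives

$$
\mathsf I(\vartheta_b;\mathcal G_b,r^{(b)})\ge\pi_bRJ-1.
$$

The seed is independent of $\mathcal G_b$, and both are part of $\mathcal H_k$ during the round. Hence, summing over the times $k$ of the round,

$$
\mathsf I(\vartheta_b;\mathcal G_b,r^{(b)})=\sum_k\mathsf I(\vartheta_b;r_k\mid\mathcal G_b,r^{k-1})\le\sum_k\mathsf I(\mathcal H_k;r_k\mid r^{k-1}).
$$

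Together with (14), this yields

$$
\mathcal I\ge R\left(1-\frac{(2+\kappa)\eta\bar c}{\beta}-\frac{\bar c}J\right)-\frac1J.
$$

The constant $\bar c$ does not depend on $\eta$ or $J$. Letting $J\to\infty$, then $\eta\downarrow0$, and then $R\uparrow C^*$ proves the first assertion.

For the Gaussian channel, the differential entropy of the $\ell$ outputs at time $k$ is at most $\sum_j\frac12\log\{2\pi e(1+\mathbb Es_{k,j}^2)\}$. Given $\mathcal H_k$, it is at least $\frac\ell2\log(2\pi e)$. Concavity of the logarithm and (3) give $\mathcal I\le C$, and so $C\ge C^*$. $\square$

### 3.3 Construction of a stabilizing scheme

Each channel use will account for a rank-one part of $Y-Q$. The next lemma, proved in the Appendix, shows that $m$ uses are enough.

**Lemma 8.** *The value $C^*$ does not change if only certificates with $\operatorname{rank}(Y-Q)\le m$ are allowed.*

**Proof of Theorem 4 (ii).** Take a certificate with $\rho(Q,Y)<C$ and $\operatorname{rank}(Y-Q)\le\ell$. Define $P'\in[0,P)$ by $(1+P')^\ell=\det Y/\det Q$.

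*Step 1: The controller.* Choose $\nu>0$ so small that (5) remains true with $\nu|Kx|^2$ added on the left. For an estimate $\hat x$, an error $e$ and a prediction $a$, let $x=\hat x+e$ and $f=f(x,u,w)$, and define

$$
\Omega:=|f|_X^2+|f-a|_Q^2+\sigma_\tau(x,u,w)+\nu|u|^2-|x|_X^2-|e|_Y^2.
$$

For fixed $\hat x$, this quadratic function is strictly convex in $(u,a)$. By (6), it is strictly concave in $(e,w)$. It therefore has a unique saddle point $(u^\circ,a^\circ,e^\circ,w^\circ)$, which is linear in $\hat x$. Write $u^\circ=K_c\hat x$ and $a^\circ=A_c\hat x$.

The saddle value is at most the value of $\Omega$ at $(e^\circ,w^\circ)$ with $u=K(\hat x+e^\circ)$ and $a=f$. By (5), that value is negative if $\hat x\ne0$. If $\hat x=0$, then $u^\circ=a^\circ=0$ and (6) applies. Thus $\Omega$ is negative definite in $(\hat x,e,w)$ when $u=K_c\hat x$ and $a=A_c\hat x$. For this choice there is $\nu'>0$ with

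$$
|f|_X^2+|f-A_c\hat x|_Q^2+\sigma_\tau+\nu'(|x|^2+|u|^2)\le|x|_X^2+|x-\hat x|_Y^2. \tag{15}
$$

*Step 2: Equal shares for the channel uses.* There are vectors $g_1,\dots,g_\ell$ such that

$$
Q_0=Q,\quad Q_j=Q_{j-1}+g_jg_j^T,\quad Q_\ell=Y,\quad g_j^TQ_{j-1}^{-1}g_j=P'.
$$

This is a form of the geometric mean decomposition [19]. To see it, write $Y-Q=EE^T$ with $E\in\mathbb R^{n\times\ell}$. The number $1+P'$ is the geometric mean of the eigenvalues of $I+E^TQ^{-1}E$. So some unit vector $o$ satisfies $o^TE^TQ^{-1}Eo=P'$. With $g_1=Eo$, the matrix $Y-Q_1=E(I-oo^T)E^T$ is positive semidefinite of rank at most $\ell-1$, and $\det Y/\det Q_1=(1+P')^{\ell-1}$. The claim follows by induction.

*Step 3: The closed loop.* The encoder sends components of the estimation error, as in the code of Schalkwijk and Kailath [20]. For a constant $\gamma>0$, let $\hat x_{0,0}=0$ and

$$
\begin{aligned}
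s_{k,j}&=\gamma^{-1}g_j^T(x_k-\hat x_{k,j-1}),&\qquad \hat x_{k,j}&=\hat x_{k,j-1}+\gamma Q_j^{-1}g_jr_{k,j},\\
u_k&=K_c\hat x_{k,\ell},& \hat x_{k+1,0}&=A_c\hat x_{k,\ell}.
\end{aligned}
$$

By (2) and induction on $k$, all signals have finite second moments. Since $g_j^TQ_j^{-1}g_j=P'/(1+P')$,

$$
|x_k-\hat x_{k,j}|_{Q_j}^2-|x_k-\hat x_{k,j-1}|^2_{Q_{j-1}}
=\gamma^2\Big(s_{k,j}^2-2s_{k,j}r_{k,j}+\frac{P'}{1+P'}r_{k,j}^2\Big).
$$

The right-hand side has mean $\gamma^2(P'-\mathbb Es_{k,j}^2)/(1+P')$. Sum over $j$, combine with (15), and sum over $k<T$. By (2), $\sum_{k<T}\sigma_\tau\ge-\beta T\sum_i\tau_i$, so

$$
\frac{\gamma^2}{1+P'}\sum_{k<T}\sum_{j=1}^\ell(\mathbb Es_{k,j}^2-P')+\nu'\sum_{k<T}\mathbb E(|x_k|^2+|u_k|^2)\le\mathbb E|x_0|^2_{X+Q}+\beta T\sum_i\tau_i.
$$

This proves (4). Since $P'<P$, it also proves (3) when $\gamma$ is large. $\square$

The theorem has a consequence for noiseless digital channels. Suppose that at each time the encoder and the controller see a fresh common random variable, independent of $\mathcal H_k$, and that the encoder then sends one word of a binary prefix-free code. The *bit rate* of a scheme is the supremum, over admissible perturbations, of the upper limit of the time-averaged expected word length.

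**Corollary 9.** *With common randomness and prefix-free codes, the infimal bit rate of stabilizing schemes lies between $C^*$ and $C^*+\log(C^*+1)+5$.*

**Proof.** Let $r_k$ consist of the word and the common random variable. Then $\mathsf I(\mathcal H_k;r_k\mid r^{k-1})$ is at most the expected word length, and Theorem 4 (i) gives the lower bound.

For the upper bound we use the Poisson functional representation [21, Section II]. Given a reference law $\mu_0$, it provides common randomness containing a list of samples, with the following property. For any law $\mu_1\ll\mu_0$, the encoder can select an index $\iota\ge1$ whose sample has law $\mu_1$, and $\mathbb E\log\iota\le D(\mu_1\|\mu_0)+e^{-1}\log e+1$.

Take $C>C^*$ and the scheme above with $\ell=m$. At time $k$, let $\mu_1$ be the law of the Gaussian channel outputs given $\mathcal H_k$, and let $\mu_0=\mathcal N(0,(1+P)I)$. Sending $\iota$ reproduces the Gaussian channel exactly. By the chain rule,

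$$
\mathbb E\,D(\mu_1\|\mu_0)=C+\frac{\log e}{2(1+P)}\sum_j(\mathbb Es_{k,j}^2-P).
$$

So the time average of $\mathbb E\log\iota$ is asymptotically at most $C_1:=C+1.54$.

The Shannon code for probabilities proportional to $\iota^{-1-1/C_1}$ has lengths at most $(1+1/C_1)\log\iota+\log(1+C_1)+1$. The bit rate is thus at most $C_1+2+\log(1+C_1)$, which is less than $C+\log(C+1)+5$. Finally, let $C\downarrow C^*$. $\square$

## 4. Uncertain control inputs case

We now evaluate $C^*$ for the type of uncertainty that is the focus of [11]. Consider the single-input plant

$$
x_{k+1}=Ax_k+B(u_k+w^1_k)+w_k^0,\qquad z_k^1=\delta u_k, \tag{16}
$$

where $(A,B)$ is stabilizable and $0<\delta<1$. Let $M:=2^{h(A)}$ be the product of the magnitudes of the unstable poles, and assume $M>1$.

**Theorem 10.** *For the plant (16) with the uncertainty (2), $C^*=\infty$ if $\delta M\ge1$. Otherwise,*

$$
C^*=\log\frac{M-\delta}{1-\delta M}.
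$$

The condition $C>C^*$ can be written as

$$
\frac{M-1}{M+1}<\frac{1-\delta}{1+\delta}\cdot\frac{2^C-1}{2^C+1}.
$$

The plant, the actuator and the channel each contribute one factor. The factor of the actuator is the ratio denoted by $r_b$ in [11]. As $\delta\downarrow0$, we recover the limit $\log M$ of [3].

As an example, let $A=2$, $B=1$, $\delta=1/4$ and $\ell=1$. The nominal plant needs a signal-to-noise ratio above $3$, whereas the limit for the uncertain plant is $11.25$, corresponding to $C^*=\log3.5$. The number $3.5$ comes from the identity

$$
\frac1{z-2}\left(1+\frac14\cdot\frac{3.5z-1}{z-3.5}\right)=\frac{1.875}{z-3.5}.
$$

The relative error on the left has modulus $1/4$ on the unit circle but is unstable, as is permitted in Vinnicombe's description of uncertainty [22]. The perturbation of Section 3.2 imitates errors of this kind while remaining admissible.

**Proof of Theorem 10.** We first treat the case in which all eigenvalues of $A$ lie outside the unit circle. As noted after Theorem 4, we may drop block $0$. We normalize $\tau_1=1$ and write $w$ for $w^1$.

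The matrix $W:=\sum_{j\ge1}A^{-j}BB^T(A^{-j})^T$ is positive definite and satisfies $AWA^T=W+BB^T$. Choose coordinates in which $W$ is a multiple of $I$ and $|B|=1$. Taking determinants shows that $AA^T=I+(M^2-1)BB^T$. Hence $A=(I+(M-1)BB^T)O$ for an orthogonal matrix $O$. With $\xi:=B^TOx$, we obtain

$$
|f(x,u,w)|^2-|x|^2=(M\xi+u+w)^2-\xi^2. \tag{17}
$$

Let $\chi:=\delta^2(M^2-1)/(1-\delta^2)$, so that $\chi<1$ if and only if $\delta M<1$. In that case, let

$$
\mu:=\frac{M-\delta}{1-\delta M},\qquad\theta:=\mu-M>0.
$$

Direct substitution gives

$$
\theta^2=\chi(\mu^2-1). \tag{18}
$$

*(Lower bound)* Take any certificate. Inequality (5) implies $B^TXB<1$. Maximizing over $w$ and minimizing over the input, we also get $A^T\{X^{-1}+(\delta^{-2}-1)BB^T\}^{-1}A\prec X$. Equivalently,

$$
AX^{-1}A^T\prec X^{-1}+(\delta^{-2}-1)BB^T.
$$

The matrix $\chi I$ satisfies this relation with equality. So $\Xi:=\chi^{-1}I-X^{-1}$ obeys $\Xi\succ A^{-1}\Xi(A^{-1})^T$, and iteration gives $\Xi\succ0$. Therefore $X':=X-\chi I\succ0$. Since $B^TXB<1$, it follows that $\chi<1$, that is, $\delta M<1$.

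Now put $w=\theta\xi$ in (6). Then $f=A_\mu x$, where $A_\mu:=(I+(\mu-1)BB^T)O$. By (17) and (18), $\chi|f|^2-w^2=\chi|x|^2$. Hence $A_\mu^T(X'+Q)A_\mu\prec X'+Y$, and

$$
\mu^2<\frac{\det(X'+Y)}{\det(X'+Q)}\le\frac{\det Y}{\det Q},
$$

where the last step uses $Y\succeq Q$ and $X'\succ0$. Thus $C^*\ge\log\mu$.

*(Upper bound)* Let $\delta M<1$ and $q:=\theta/\mu-\chi$. By (18) and $M\mu>1$, we have $q>0$. Define

$$
X=\chi I,\quad Kx=-\frac{M^2-1}{M(1-\delta^2)}\,\xi,\quad Q=qI,\quad |x|_Y^2=q\left\{|x|^2+(\mu^2-1)\xi^2\right\}.
$$

Then $\rho(Q,Y)=\log\mu$. By (17), the maximum over $w$ of the left-hand side minus the right-hand side equals

$$
\frac{\chi}{1-\chi}(M\xi+Kx)^2+\delta^2(Kx)^2-\chi\xi^2=0
$$

for (5), and

$$
\left\{\theta M-\theta/\mu-q(\mu^2-1)\right\}\xi^2=0
$$

for (6). So both inequalities hold in nonstrict form.

To make them strict, apply this construction to $((1+\nu)A,(1+\nu)B)$ for small $\nu>0$, and multiply the resulting $X,Q,Y$ by $1+\nu$. For the original plant, the two inequalities are then strict whenever $x\ne0$ or $f\ne0$. In the remaining case they reduce to $-w^2<0$. Letting $\nu\downarrow0$ gives $C^*\le\log\mu$. This argument also works when $A$ has eigenvalues on the unit circle but none inside it, because the scaled matrix then has all its eigenvalues outside.

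*(General $A$)* By Theorem 4, $C^*$ is the infimal capacity for stabilization, so we may argue with schemes. Put $A$ in block diagonal form according to the moduli of its eigenvalues.

A scheme for the whole plant yields one for the part with $|\lambda_i|>1$, since the encoder can simulate the other coordinates from past values of $u$ and $w^1$. This gives the lower bound. Conversely, a scheme for the part with $|\lambda_i|\ge1$ stabilizes the whole plant, since the other coordinates are the state of a stable system driven by signals of bounded power. This gives the upper bound. $\square$

**Remark 11.** The margin $\delta M<1$ is known for quadratic stabilization [23] and for scalar plants [9, 11]. It is not caused by our larger uncertainty class. Indeed, let $x_{k+1}=Ax_k+b_kBu_k$ with $|b_k-1|\le\delta$ and $\delta M\ge1$. Then no deterministic causal controller, even with exact knowledge of past states and gains, makes $x_k\to0$ uniformly over $|x_0|\le1$ and all gain sequences.

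To see this, pass to the strictly unstable part, so that $|\det A|=M$. Let $S_0$ be the unit ball, and let $S_{j+1}$ be the set of $x$ for which some $u$ puts both points $Ax+(1\pm\delta)Bu$ in $S_j$. These sets are compact and convex, and $S_j$ contains every state from which $|x_j|\le1$ can be guaranteed.

Since $\min_u(|t+u|+\delta|u|)=\delta|t|$, the set $AS_{j+1}$ arises from $S_j$ by stretching each chord parallel to $B$ about its midpoint by the factor $1/\delta$. Hence $\operatorname{vol}S_j=(\delta M)^{-j}\operatorname{vol}S_0$ stays bounded. By scaling, however, uniform convergence would force the sets $S_j$ to contain arbitrarily large balls.

## 5. Conclusion

We have found the infimal capacity for stabilizing a linear plant with gain-bounded uncertainty and measured state over a Gaussian channel with feedback, given at least one channel use per control input and sample. The result covers any order, any number of uncertain blocks, and all causal schemes. For single-input plants with an uncertain actuator, it reduces to an explicit relation among the unstable poles, the size of the uncertainty and the capacity.

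We have not decided the boundary case $C=C^*$. The exact limits for general order plants with memoryless interval coefficients, fixed-length codes or packet losses are also not determined here.

## Appendix A. Proof of Lemma 8

Take a certificate $(\tau,X,K,Q^\circ,Y^\circ)$. We keep $\tau,X,K$ and modify the last two matrices. By (5), we can complete the square in $w$ and write

$$
|f(x,0,w)|_X^2+\sigma_\tau(x,0,w)-|x|_X^2=\varphi(x)-|v|^2,\qquad f(x,0,w)=\tilde Ax+\tilde Gv.
$$

Here $(x,w)\mapsto(x,v)$ is invertible, and $\varphi$ is a quadratic form. Again by (5), $\varphi$ is negative definite on $\ker K$. Hence $\varphi(x)=|Hx|^2-|x|_S^2$ with $S\succ0$, where $H\in\mathbb R^{m\times n}$ is a large multiple of $K$. Inequality (6) now reads

$$
|\tilde Ax+\tilde Gv|_Q^2+|Hx|^2<|x|_{Y+S}^2+|v|^2.
$$

Let $\Gamma$ be the matrix of $(x,v)\mapsto(\tilde Ax+\tilde Gv,Hx)$, multiplied by a number slightly larger than one. Then $(Q^\circ,Y^\circ)$ satisfies

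$$
\Gamma\operatorname{diag}\big((Y+S)^{-1},I\big)\Gamma^T\preceq\operatorname{diag}(Q^{-1},I). \tag{19}
$$

This says that $\Gamma$ is a contraction from the norm given by $\operatorname{diag}(Y+S,I)$ to the norm given by $\operatorname{diag}(Q,I)$. So any pair satisfying (19) satisfies (6).

Choose $c_0>0$ with $S\succeq c_0Y^\circ$, and let $0<\nu<c_0$. Minimize

$$
\log\det Y-(1+\nu)\log\det Q
$$

subject to (19) and $0\prec Q\preceq Y\preceq Y^\circ$. The objective is at least $-\nu\log\det Q$, so a minimizer $(Q,Y)$ exists. Comparing it with $(Q^\circ,Y^\circ)$ and using $Q\preceq Y^\circ$, we get

$$
\rho(Q,Y)\le(1+\nu)\rho(Q^\circ,Y^\circ).
$$

Since $\nu$ can be arbitrarily small, it suffices to show that $\operatorname{rank}(Y-Q)\le m$.

Suppose otherwise. Then the range of $Y-Q$ contains a vector $g\ne0$ with $H(Y+S)^{-1}g=0$. Scale it so that $Y':=Y-gg^T\succeq Q$. Let $y:=(Y+S)^{-1}g$ and $t:=g^Ty\in(0,1)$. We have $\Gamma(y,0)=(y',0)$ for some $y'$, and (19) gives $|y'|_Q^2\le|y|^2_{Y+S}=t$. Moreover,

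$$
(Y'+S)^{-1}=(Y+S)^{-1}+\frac{yy^T}{1-t}.
$$

Thus the pair $(Q',Y')$ is feasible, where

$$
(Q')^{-1}:=Q^{-1}+\frac{y'y'^T}{1-t}.
$$

Since $Y+S\succeq(1+c_0)Y$, Bernoulli's inequality gives

$$
\frac{\det Y'}{\det Y}=1-g^TY^{-1}g\le1-(1+c_0)t\le(1-t)^{1+c_0}.
$$

We also have $\det Q/\det Q'=1+|y'|_Q^2/(1-t)\le(1-t)^{-1}$. The objective therefore changes by at most $(c_0-\nu)\log(1-t)<0$, which contradicts minimality. $\square$
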